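\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\F}{\mathscr F}
\newcommand{\K}{\mathscr K}
\newcommand{\N}{\mathscr N}
\newcommand{\Rg}{\mathscr R}
\newcommand{\LL}{\mathbb L_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}

\begin{document}
\begin{center}
\textbf{AN ELEMENTARY PROOF OF THE MINIMAX OBSERVATION THEOREM\\
FOR LINEAR PERIODIC BOUNDARY VALUE PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
We consider linear estimation of a linear functional of the state of a periodic
boundary value problem (BVP) with continuous coefficients. The input lies in the
unit ball of $\LL$. The observation noise has zero mean and expected energy at
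most one. Zhuk, Demidenko and Nakonechniy \cite{ZDN} stated when the minimax
error is finite, and expressed the error and the unique minimax estimate through
an auxiliary BVP. We give a short self-contained proof of this theorem, assuming
neither unique solvability nor observability. Solvability of the auxiliary BVP
is decided first, by finite-dimensional linear algebra. Optimality and
uniqueness then follow by completing a square. No dual control problem, convex
duality or weak compactness is needed.

\section*{Problem statement}

Fix $0<\omega<\infty$ and continuous real matrix functions $A,B,H$ on
$[0,\omega]$, of sizes $n\times n$, $n\times r$, $m\times n$. By a
\emph{trajectory} we mean a pair $(x,f)$ with $f\in\LL^r$ such
that\footnote{$\LL^k=\LL([0,\omega],\mathbb R^k)$ has inner product
$\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The Euclidean ones are $(\cdot,\cdot)$
and $|\cdot|$. A prime denotes the transpose, ${}^+$ the Moore--Penrose inverse,
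$E$ the identity matrix, $\N$ and $\Rg$ the kernel and range, and $M$ the
expectation. Solutions are absolutely continuous and satisfy their equations
almost everywhere. \emph{Periodic} means having equal values at $0$ and
$\omega$.}
\begin{equation}\label{state}
\dot x=Ax+Bf,\qquad x(0)=x(\omega).
\end{equation}
Trajectories form a linear space. A given $f$ may correspond to many states $x$
or to none. The available data are
\[
y(t)=H(t)x(t)+\eta(t),\qquad 0\le t\le\omega,
\]
where $\eta$ is a measurable, mean-square continuous random process with zero
mean and correlation function $R_\eta$. The input and the noise are unknown, but
obey
\begin{equation}\label{bounds}
\|f\|\le1,\qquad
M\|\eta\|^2=\int_0^\omega\operatorname{tr}R_\eta(t,t)\dd t\le1 .
\end{equation}
Given $\ell\in\LL^n$, we estimate $\ell(x):=\ip{\ell}{x}$ by $\ip{u}{y}$ with
$u\in\LL^m$. The \emph{guaranteed error} of $u$ is
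\[
\sigma(u):=\sup M\bigl[\ell(x)-\ip{u}{y}\bigr]^2,
\]
the supremum being over all trajectories and noises that satisfy
\eqref{bounds}.\footnote{This is the model described in the text of \cite{ZDN}.
The supremum displayed there has the constraint $\|\dot x-Ax\|\le1$, which is the
case $B=E$. Also, \cite{ZDN} takes $u$ from an unspecified set
$U_\ell\subset\LL^m$. Inequality \eqref{gap} below holds for all $u$, so it
covers every $U_\ell$ containing $\hat u$, in particular
$U_\ell=\{u:\sigma(u)<\infty\}$.}

\begin{dfn}
The \emph{minimax error} is $\hat\sigma:=\inf_u\sigma(u)$. A \emph{minimax
estimate} is a function $\hat u$ at which this infimum is attained.
\end{dfn}

The only obstruction to estimation will be the space of states that need no
input and give no output:
\[
\K:=\{x:\ \dot x=Ax,\ x(0)=x(\omega),\ Hx=0\}.
\]
We use one auxiliary fact, the classical Fredholm alternative for periodic
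systems (see \cite[Ch.~IV]{Hale}), and include its proof.

\begin{lem}\label{lem}
Let $C$ be a continuous $k\times k$ matrix function, let $\Psi(t,s)$ be the
transition matrix of $\dot w=Cw$, and let $g\in\LL^k$. Put
$b:=\int_0^\omega\Psi(\omega,s)g(s)\dd s$.
\begin{itemize}
\item[(a)] The periodic solutions of $\dot v=-C'v$ are exactly the functions
$v_d(s)=\Psi'(\omega,s)d$ with $d\perp\Rg(E-\Psi(\omega,0))$. They satisfy
$\ip{g}{v_d}=(b,d)$.
\item[(b)] The equation $\dot w=Cw+g$ has a periodic solution if and only if $g$
is orthogonal to all these functions.
\end{itemize}
\end{lem}

\begin{proof}
(a) Since $\partial_s\Psi(\omega,s)=-\Psi(\omega,s)C(s)$, the function $v_d$ is
the solution of $\dot v=-C'v$ with $v(\omega)=d$. It is periodic exactly when
$(E-\Psi(\omega,0))'d=0$. The equality $\ip{g}{v_d}=(b,d)$ follows from the
definition of $b$.

(b) Variation of constants gives $w(\omega)=\Psi(\omega,0)w(0)+b$. So a periodic
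solution exists exactly when $b\in\Rg(E-\Psi(\omega,0))$, that is, when
$(b,d)=0$ for every $d$ in (a).
\end{proof}

The equivalence of (i) and (iii) below is Theorem~1 of \cite{ZDN}.

\begin{thm}\label{solv}
Let $\Phi(t,s)$ be the transition matrix of $\dot z=-A'z$, let $h$ solve
$\dot h=-A'h+\ell$, $h(0)=0$, and put
\begin{gather*}
P:=E-(E-\Phi(\omega,0))(E-\Phi(\omega,0))^+,\\
W:=\int_0^\omega P\Phi(\omega,s)H'(s)H(s)\Phi'(\omega,s)P\dd s .
\end{gather*}
For $\ell\in\LL^n$ the following are equivalent.
\begin{itemize}
\item[(i)] There is a solution of the BVP
\begin{equation}\label{bvp}
\begin{aligned}
\dot z&=-A'z+H'Hp-\ell, &\qquad z(0)&=z(\omega),\\
\dot p&=Ap+BB'z, & p(0)&=p(\omega).
\end{aligned}
\end{equation}
\item[(ii)] $\ell(x)=0$ for all $x\in\K$.
\item[(iii)] $Ph(\omega)\perp\N(W)$.
\end{itemize}
\end{thm}

\begin{proof}
(i)$\Leftrightarrow$(ii). Apply Lemma~\ref{lem}(b) with
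\[
w=\begin{pmatrix}z\\p\end{pmatrix},\quad
C=\begin{pmatrix}-A'&H'H\\BB'&A\end{pmatrix},\quad
g=\begin{pmatrix}-\ell\\0\end{pmatrix},\quad
v=\begin{pmatrix}x\\-q\end{pmatrix}.
\]
Then $\ip{g}{v}=-\ell(x)$, and $\dot v=-C'v$ reads
\[
\dot x=Ax+BB'q,\qquad \dot q=-A'q+H'Hx .
\]
Along any solution,
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}(x,q)=|B'q|^2+|Hx|^2 .
\end{equation}
For a periodic solution the left side integrates to zero. Hence $B'q=0$ and
$Hx=0$, so $x\in\K$. Conversely, each $x\in\K$ together with $q=0$ is a periodic
solution. The condition in Lemma~\ref{lem}(b) is therefore (ii).

(ii)$\Leftrightarrow$(iii). Apply Lemma~\ref{lem}(a) with $C=-A'$ and $g=\ell$,
so that $b=h(\omega)$. The matrix $P$ is the orthogonal projector onto
$\Rg(E-\Phi(\omega,0))^\perp$. Thus the periodic solutions of $\dot x=Ax$ are
$x_c(s)=\Phi'(\omega,s)Pc$ with $c\in\mathbb R^n$, and
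\[
\ell(x_c)=(Ph(\omega),c),\qquad \|Hx_c\|^2=(Wc,c).
\]
Since $W$ is symmetric and nonnegative, $x_c\in\K$ exactly when $Wc=0$. So (ii)
says that $(Ph(\omega),c)=0$ for all $c\in\N(W)$.
\end{proof}

As an illustration, take the matrices
$A=\bigl(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\bigr)$ and
$H=\bigl(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\bigr)$ of \cite{ZDN}, with
$\omega=2\pi$. Here $\K$ is spanned by the constant function $(0,1)'$. So
\eqref{bvp} is solvable exactly when the second component of $\ell$ has integral
zero. This holds for $\ell=(\sin t,\cos t)'$ and fails for $\ell=(\sin t,1)'$.

Write $\F$ for the set of $\ell$ with the equivalent properties (i)--(iii), so
that $\F=\K^\perp$. We now prove the main result, Theorem~2 of \cite{ZDN}, with
uniqueness in a quantitative form.

\begin{thm}\label{main}
If $\ell\notin\F$, then $\hat\sigma=+\infty$. If $\ell\in\F$, take any solution
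$(\hat z,\hat p)$ of \eqref{bvp} and put $\hat u:=H\hat p$. Then
$\sigma(\hat u)=\ell(\hat p)$ and
\begin{equation}\label{gap}
\sigma(u)\ge\ell(\hat p)+\|u-\hat u\|^2\qquad\text{for all }u\in\LL^m .
\end{equation}
Consequently $\hat u$ is the unique minimax estimate, and
$\hat\sigma=\int_0^\omega(\ell(t),\hat p(t))\dd t$.
\end{thm}

\begin{proof}
Let $a(u)\in[0,\infty]$ be the supremum of $|\ell(x)-\ip{u}{Hx}|$ over
trajectories with $\|f\|\le1$. The noise has zero mean, so
\[
M\bigl[\ell(x)-\ip{u}{y}\bigr]^2
=\bigl[\ell(x)-\ip{u}{Hx}\bigr]^2+M\ip{u}{\eta}^2 .
\]
The last term is at most $\|u\|^2$ by the Cauchy--Schwarz inequality. It comes
arbitrarily close to $\|u\|^2$ for the noises $\eta=\pm v$, with a fair random
sign and $v$ continuous of norm one, because continuous functions are dense in
$\LL^m$. Hence
\begin{equation}\label{split}
\sigma(u)=a(u)^2+\|u\|^2 .
\end{equation}
If $a(u)<\infty$, then every trajectory satisfies
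\begin{equation}\label{test}
|\ell(x)-\ip{u}{Hx}|\le a(u)\,\|f\| .
\end{equation}
To see this, divide $(x,f)$ by $\lambda>\|f\|$ and let $\lambda\downarrow\|f\|$.

\emph{The case $\ell\notin\F$.} Some $x\in\K$ has $\ell(x)\ne0$. The trajectory
$(x,0)$ violates \eqref{test} whatever $u$ is. So $a(u)=\infty$ for all $u$, and
$\hat\sigma=+\infty$.

\emph{The case $\ell\in\F$.} Put $\hat f:=B'\hat z$. For any trajectory,
\eqref{state} and \eqref{bvp} give
$\frac{\mathrm d}{\mathrm dt}(\hat z,x)=(\hat f,f)+(\hat u,Hx)-(\ell,x)$.
Integrating over the period, we get
\begin{equation}\label{green}
\ell(x)=\ip{\hat f}{f}+\ip{\hat u}{Hx}.
\end{equation}
Thus $a(\hat u)\le\|\hat f\|$. By the second line of \eqref{bvp}, the pair
$(\hat p,\hat f)$ is itself a trajectory. Substituting it in \eqref{green} gives
\[
\ell(\hat p)=\|\hat f\|^2+\|\hat u\|^2\ge\sigma(\hat u).
\]
Substituting it in \eqref{test} gives, whenever $a(u)<\infty$,
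\[
2\ell(\hat p)-2\ip{u}{\hat u}\le2a(u)\|\hat f\|
\le a(u)^2+\|\hat f\|^2=a(u)^2+\ell(\hat p)-\|\hat u\|^2 .
\]
Add $\|u\|^2+\|\hat u\|^2-\ell(\hat p)$ to both ends. By \eqref{split}, the
result is \eqref{gap}. If $a(u)=\infty$, then \eqref{gap} is trivial. Finally,
\eqref{gap} at $u=\hat u$ gives $\sigma(\hat u)\ge\ell(\hat p)$, so equality
holds.
\end{proof}

The two corollaries of \cite{ZDN} that concern estimation follow
directly.\footnote{The third corollary of \cite{ZDN} is a separate statement on
abstract Noether operators. It is neither used nor reproved here.}

\begin{col}\label{filter}
For every $y\in\LL^m$ the BVP
\[
\begin{aligned}
\dot q&=-A'q-H'(y-H\hat x), &\qquad q(0)&=q(\omega),\\
\dot{\hat x}&=A\hat x+BB'q, & \hat x(0)&=\hat x(\omega)
\end{aligned}
\]
is solvable. If $\ell\in\F$, each solution satisfies
$\ip{\hat u}{y}=\ell(\hat x)$.
\end{col}

\begin{proof}
This is \eqref{bvp} with $H'y$ in place of $\ell$, and $H'y\perp\K$, so it is
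solvable. Apply \eqref{green} for $\ell$ to the trajectory $(\hat x,B'q)$, and
\eqref{green} for $H'y$ to the trajectory $(\hat p,\hat f)$:
\[
\ell(\hat x)=\ip{\hat f}{B'q}+\ip{H\hat p}{H\hat x}
=\ip{H'y}{\hat p}=\ip{\hat u}{y}.\qedhere
\]
\end{proof}

\begin{col}
Let $\{\psi_k\}$ be a basis of the periodic solutions of $\dot x=Ax$. Then
$\F=\LL^n$ if and only if the functions $H\psi_k$ are linearly independent. In
that case the formulas of Theorem~\ref{main} and Corollary~\ref{filter} hold for
every $\ell$.
\end{col}

\begin{proof}
Both conditions say that $\K=\{0\}$.
\end{proof}

\textbf{Example 1.}
Consider an oscillator observed along a rotating direction, a variant of the
example in \cite{ZDN}:
\[
\omega=2\pi,\quad A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad B=E,\quad
H=e',\quad e(t):=\begin{pmatrix}\cos t\\ \sin t\end{pmatrix}.
\]
The solutions of $\dot x=Ax$ are spanned by $e$ and $Ae$, and $\K$ is spanned by
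$Ae$. So the minimax error is finite exactly when $\ip{\ell}{Ae}=0$. Take
$\ell(t)=e(t)\cos kt$ with an integer $k\ge1$. The substitution $p=\varphi e$,
$z=\dot\varphi e$ turns \eqref{bvp} into the periodic problem
$\varphi-\ddot\varphi=\cos kt$. Therefore
\[
\hat u(t)=\frac{\cos kt}{1+k^2},\qquad \hat\sigma=\frac{\pi}{1+k^2}.
\]

We close by relating the argument to known results. The note \cite{ZDN} contains
no proofs. Its authors also treated such problems in \cite{ZDN2}, which we have
not been able to consult. Zhuk \cite{Z} obtains the counterpart of
Theorem~\ref{main}, with $B=E$, for general closed operators in Hilbert space
under closed-range hypotheses. There it is a corollary of a Young--Fenchel
duality formula for $\sigma(u)$ and a subdifferential condition for the
minimizer. Related theorems are proved for observations that are injective on
the kernel \cite[\S7]{NPS}, for uniquely solvable periodic problems \cite{NP},
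and for coercive Neumann problems \cite{ZN}. These works cover boundary
conditions and observations not considered here.

The proofs in \cite{NP,ZN} compute $\sigma(u)$ through an adjoint problem for
each $u$. They obtain a unique minimizer from weak lower semicontinuity,
coercivity and strict convexity, and derive the auxiliary BVP from the first
variation. Without unique solvability, that route must also handle a solvability
constraint on $u$ and an inner minimization over adjoint states, as in
\cite{Z}. Solving \eqref{bvp} first removes all these steps. We never compute
$a(u)$ for a general $u$, and we test \eqref{test} on just one trajectory in each
case.

The individual tools are known. Identity \eqref{energy} is the usual energy
identity of linear-quadratic control. The splitting \eqref{split}, the rank-one
noise, and the integrations by parts behind \eqref{green} and
Corollary~\ref{filter} have counterparts in \cite{NP,ZN}. Using the representer
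of a functional as the extremal element goes back to Golomb and Weinberger
\cite{GW}. Bounding the error from below along a single line is the method of
the hardest one-dimensional subproblem \cite{DL,D}. The contribution of this
note is to combine them into a direct proof that also covers the degenerate
case.

\begin{thebibliography}{99}
\bibitem{ZDN} S.~Zhuk, S.~Demidenko, A.~Nakonechniy, \emph{Minimax state
observation in linear one dimensional 2-point boundary value problems},
arXiv:0704.2212 (2007).

\bibitem{ZDN2} S.~Zhuk, S.~Demidenko, A.~Nakonechniy, \emph{Minimax state
estimation for one-dimensional boundary-value problems}, Tavrian Bulletin of
Mathematics and Informatics (2007), no.~1, 7--24.

\bibitem{Z} S.~Zhuk, \emph{State estimation for dynamical system described by
linear equation with uncertainty}, arXiv:0810.3295 (2008); full version in
Ukrainian Math.\ J.\ \textbf{61} (2009).

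\bibitem{NPS} O.~Nakonechnyi, Yu.~Podlipenko, Yu.~Shestopalov, \emph{Estimation
of parameters of boundary value problems for linear ordinary differential
equations with uncertain data}, arXiv:0912.2872 (2009).

\bibitem{NP} A.~Nakonechny, Yu.~Podlipenko, \emph{The minimax approach to the
estimation of solutions to first order linear systems of ordinary differential
periodic equations with inexact data}, arXiv:1810.07228 (2018).

\bibitem{ZN} S.~Zhuk, O.~Nakonechnii, \emph{Minimax state estimates for abstract
Neumann problems}, arXiv:1710.07448 (2017).

\bibitem{Hale} J.~K.~Hale, \emph{Ordinary Differential Equations},
Wiley-Interscience, 1969.

\bibitem{GW} M.~Golomb, H.~F.~Weinberger, \emph{Optimal approximation and error
bounds}, in: On Numerical Approximation, Univ.\ of Wisconsin Press, 1959,
117--190.

\bibitem{DL} D.~L.~Donoho, R.~C.~Liu, \emph{Hardest one-dimensional
subproblems}, Technical Report 178, Department of Statistics, University of
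California, Berkeley, 1989.

\bibitem{D} D.~L.~Donoho, \emph{Statistical estimation and optimal recovery},
Ann.\ Statist.\ \textbf{22} (1994), 238--270.
\end{thebibliography}
\end{document}
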